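\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}{\bar\mu}

\begin{document}
\title{Robust Stability of Broadcast Queueing Systems with Slowly Varying Weights: An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serves $M$ queues by maximizing a weighted sum rate, with weights that depend on the backlog $q$. Arrivals and channel states are i.i.d., and arrivals and rates are bounded. Zhou and Wunder stated that such a policy is throughput-optimal whenever the normalized weights vary slowly and vanish on bounded queues. We show that this fails for every $M\ge2$: the load up to which the two conditions guarantee stability on all channels is exactly $1/M$. We then replace the statement by an equivalence. Suppose the weights are nonnegative and their normalized variation per step is $o(1/\log\|q\|)$. Then the condition on bounded queues and a geometric condition on the weights are together necessary and sufficient for robust throughput-optimality, which means polynomially bounded mean return times under all sufficiently accurate maximizers. No potential, monotonicity or homogeneity is assumed. For two users the geometric condition always holds, and the logarithmic rate is best possible. Finally, for systems in which users can be switched off, we determine all throughput-optimal linear weights $Wq$: the matrix $W$ must be a nonsingular M-matrix, and every proper principal submatrix of $W+W^T$ must be positive semidefinite.
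\end{abstract}

\section{Introduction}

A downlink scheduler has to balance two interests. It gains throughput by serving users whose channels are good, and it avoids overflow by serving users whose queues are long. The usual compromise is to compute a weight for each user from the queue lengths and to maximize the weighted sum rate in each slot. One wants the weights to be \emph{throughput-optimal}: the queues should be stable at every load inside the ergodic rate region.

Many such weights are known. Examples are the queue lengths themselves \cite{TE}, functions of the individual queue lengths \cite{ESP}, the exponential rule \cite{SS}, the $h$-MaxWeight weights \cite{Meyn}, and the symmetric linear weights of cone schedules \cite{RB,RBM}. Leonardi \cite{Leo} treats a broad class of gradient weights and names necessary and sufficient conditions as the long-term goal. In each of these cases the weight vector points, at least asymptotically, along the gradient of a potential.

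Zhou and Wunder \cite[Theorem~1]{ZW} proposed to dispense with the potential. Their criterion asks only that, at large backlogs, the normalized weights change little between slots and are small on bounded queues. The same two conditions were later used for networks \cite{KW}. The criterion is not correct, and this paper determines what can take its place in the model of \cite{ZW}. The results are as follows.

\begin{enumerate}
\item For nonnegative weights that vary at rate $o(1/\log\|q\|)$, we characterize \emph{robust} throughput-optimality, which allows small maximization errors and requires polynomial mean return times (Theorems~\ref{th:suff} and \ref{th:nec}). The conditions involve only the normalized weights, and they keep all moments of the queues bounded.
\item For two users and this rate of variation, the second condition of \cite{ZW} is by itself necessary and sufficient, for ordinary as well as robust throughput-optimality (Corollary~\ref{cor}). With the rate $\kappa/\log\|q\|$ this is false for every $\kappa>0$. For $M$ users the two original conditions guarantee stability only up to load $1/M$ (Theorem~\ref{th:sharp}).
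\item When users can be switched off, we find all throughput-optimal linear weights (Theorem~\ref{th:lin}), using a criterion that also covers nonlinear weights (Theorem~\ref{th:trans}). Some of these weights are neither a gradient nor a monotone operator, however they are rescaled.
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:cond} states the conditions, and Section~\ref{sec:nec} examines how far they are needed. Section~\ref{sec:app} treats particular policies, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\textbf{Notations}: $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ are the maximum, $l_1$ and Euclidean norms. Vector inequalities and the positive part $x^+$ are taken entrywise, and $x>0$ means that all entries are positive. The unit vectors are $e_i$, and $\one$ is their sum. Throughout, $M\ge2$.

\section{System Model}\label{sec:model}

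\subsection{Physical layer}

In slot $n$ the channel is in state $h(n)$, and the transmitter picks a rate vector $r(n)$ from a nonempty compact set $\C(h(n))\subset[0,C_0]^M$. This set depends measurably on the state and need not be convex. Put
\[
\sigma(y)=\E\max_{r\in\C(h(n))}(y^+)^Tr,\qquad
\C=\{r\ge0:\ y^Tr\le\sigma(y)\text{ for all }y\ge0\}.
\]
The ergodic rate region $\C$ is compact and convex. It is also down-closed: $0\le r'\le r\in\C$ implies $r'\in\C$. Taking the mean of a measurable maximizer shows that $\sigma$ is the support function of $\C$.

\subsection{Medium Access Control (MAC) layer}

The arrivals $a(n)\in[0,C_0]^M$ have mean $\rho$, the pairs $(h(n),a(n))$ are i.i.d., and
\[
q(n+1)=[q(n)-r(n)+a(n)]^+ .
\]
A \emph{system} consists of the rate sets and the law of $(h(n),a(n))$. The constant $C_0\ge1$ may depend on the system. A system is \emph{admissible} if $\rho+\epsilon_0\one\in\C$ for some $\epsilon_0>0$. Deterministic systems and zero entries of $\rho$ are allowed.

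A \emph{nonnegative weight function} is a measurable map $\mu:\R_+^M\to\R_+^M$ that is nonzero outside a bounded set. We write $\nm=\mu/\|\mu\|_1$, with $\nm=0$ where $\mu=0$. A \emph{$\delta$-scheduler} chooses $r(n)$ from $h(n)$ and the past so that
\[
\nm(q(n))^Tr(n)\ \ge\ \max_{r\in\C(h(n))}\nm(q(n))^Tr-\delta .
\]
The policies of \cite{ZW} are $0$-schedulers. Positive $\delta$ models inexact maximization, as studied in \cite{ESP,LS}.

\subsection{Stability}

Let $\tau_B=\inf\{n\ge0:\|q(n)\|\le B\}$.

\begin{definition}
The weights $\mu$ are \emph{throughput-optimal} if, for every admissible system and every $0$-scheduler, there is $B$ such that $\E\tau_B<\infty$ from every initial state. They are \emph{robustly throughput-optimal} if, for every admissible system, there are $\delta>0$, $B$ and $k$ such that $\E\tau_B\le\|q(0)\|^k$ for every $\delta$-scheduler and every initial state.
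\end{definition}

The second property implies the first. If the queue process is an irreducible Markov chain whose bounded sets are petite, it also gives positive Harris recurrence \cite{MT}. We do not assume irreducibility.

\section{Stability Conditions}\label{sec:cond}

The variation of the weights is measured by
\[
\omega(R)=\sup\{\|\nm(q')-\nm(q)\|_1:\ q,q'\in\R_+^M,\ \|q\|\ge R,\ \|q'-q\|\le1\}.
\]
The first condition of \cite{ZW} is equivalent to $\omega(R)\to0$, and the second is Condition~2) below. The proof in \cite{ZW} rests on the assertion, in its Lemma~2, that such weights are close in direction to a gradient. Section~\ref{sec:lin} shows that they need not be. We therefore look directly at the motions that the weights permit.

\begin{definition}
Let $x:[0,T]\to\R_+^M\setminus\{0\}$, $T>0$, be continuous and piecewise linear with finitely many pieces, and put $v=-\dot x$. We call $x$ an \emph{$(\epsilon,\delta)$-path} if, at all times $s,t$ other than corners,
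\[
\|v(t)\|\le1,\qquad \nm(x(t))^Tv(t)\ge\epsilon,\qquad
\nm(x(t))^Tv(t)\ge\nm(x(t))^Tv(s)-\delta .
\]
\end{definition}

The second inequality says that the backlog drains, as judged by the current weights. The third says that no velocity used at another time would drain it noticeably faster. It is an approximate form of the weak axiom of profit maximization \cite{Var}, and it lets us state the result without reference to a channel.

\begin{theorem}\label{th:suff}
A nonnegative weight function is robustly throughput-optimal if it satisfies the following conditions.
\begin{enumerate}
\item $\omega(R)\log R\to0$ as $R\to\infty$.
\item For every $i$ and $C>0$, $\limsup\nm_i(q)\le0$ as $\|q\|\to\infty$ with $q_i\le C$.
\item For every $\epsilon>0$ there are $\delta>0$, $B$ and $k$ such that each $(\epsilon,\delta)$-path contained in $\{\|x\|>B\}$ has duration $T\le\|x(0)\|^k$.
\end{enumerate}
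Moreover, for each admissible system there is then $\delta>0$ such that $\sup_n\E\|q(n)\|^\alpha<\infty$ for every $\alpha>0$, every $\delta$-scheduler and every initial state.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

Deducing stability from deterministic paths is the idea of the fluid method \cite{Dai}. Here, however, the weights may oscillate on scales far below $\|q\|$, so they need not have a limit under fluid scaling. The proof works on blocks of logarithmic length instead. A logarithmic rate plays a similar role for step sizes in stochastic approximation \cite{Ben}.

The next theorem simplifies Condition~3) in three situations.

\begin{theorem}\label{th:check}
Let $\mu$ be a nonnegative weight function with $\omega(R)\to0$.
\begin{enumerate}
\item[a)] Suppose $\nm(tq)=\nm(q)$ for all $t>0$. Then Condition~3) holds if and only if for every $\epsilon>0$ there is $\delta>0$ such that no $(\epsilon,\delta)$-path has $x(T)=\lambda x(0)$ with $\lambda\ge1$.
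\item[b)] Condition~3) holds if for every $\eta>0$ there are a $C^1$ function $V$ and $k\ge1$ such that, outside a bounded set, $\nabla V\ne0$ and
\[
\Bigl\|\frac{\nabla V}{\|\nabla V\|_1}-\nm\Bigr\|_1\le\eta,\qquad \|q\|^{1/k}\le V(q)\le\|q\|^k .
\]
\item[c)] Condition~3) always holds if $M=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

Unlike the criteria in \cite{Meyn,Leo}, part b) places no restriction on how fast the length of $\nabla V$ varies. The price is the rate in Condition~1), which is not needed, for instance, for the separable weights of \cite{ESP}.

\section{Necessity of Stability Conditions}\label{sec:nec}

A violation of Condition~2) lets the scheduler spend its effort on an empty queue. A violation of Condition~3) supplies a set of velocities from which a bad channel can be built.

\begin{theorem}\label{th:nec}
Let $\mu$ be a nonnegative weight function with $\omega(R)\to0$. If $\mu$ is throughput-optimal, then Condition~2) holds. If $\mu$ is robustly throughput-optimal, then Condition~3) holds as well.
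\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Theorems~\ref{th:suff}--\ref{th:nec} together give the characterization.

\begin{corollary}\label{cor}
A nonnegative weight function satisfying Condition~1) is robustly throughput-optimal if and only if Conditions~2) and 3) hold. For such a function and $M=2$, throughput-optimality, robust throughput-optimality and Condition~2) are all equivalent.
\end{corollary}

It remains to ask whether the rate in Condition~1) matters. Suppose the weights favor the users one at a time, in an order dictated by the total backlog. Efficient service then takes place only in the layers where one user hands over to the next. These layers push the backlog down, but if their width is logarithmic, noise carries the backlog across them in polynomial time.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[a)] Let $\kappa>0$ and $\lambda>1/M$. There is a nonnegative weight function satisfying Condition~2) and $\limsup\omega(R)\log R\le\kappa$, and an admissible system with $\rho\in\lambda\C$, with the following property. For every $B$ there is an initial state from which, under every $0$-scheduler, $\tau_B=\infty$ and $\|q(n)\|\to\infty$ with probability at least $1/2$.
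\item[b)] Let $\lambda<1/M$, and let a nonnegative weight function satisfy Condition~2). For every admissible system with $\rho\in\lambda\C$ there is $B$ such that $\E\tau_B<\infty$ for every $0$-scheduler and every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

Part a) contradicts \cite[Theorem~1]{ZW} for every $M\ge2$. For $M=2$ its weights also satisfy Condition~3), by Theorem~\ref{th:check}. Hence Condition~1) cannot be relaxed to $\limsup\omega(R)\log R\le\kappa$ for any $\kappa>0$.

\section{Applications}\label{sec:app}

\subsection{Exponential Rule}

The rule of \cite{SS} has weights $\mu_i=\gamma_ie^{\alpha_iq_i/s}$, where $s=\beta+(\frac1M\sum_j\alpha_jq_j)^\theta$, all constants are positive, and $\theta<1$. The exponents have gradients of size $O(\|q\|^{-\theta})$, so Condition~1) holds. The largest exponent tends to infinity, which gives Condition~2). The function $V=s\log\sum_j\mu_j/\alpha_j$ satisfies
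\[
V=\max_j\alpha_jq_j+O(s),\qquad \nabla V=\frac{\mu}{\sum_j\mu_j/\alpha_j}+O(\|q\|^{\theta-1}),
\]
because its partial derivative with respect to $s$ is bounded. Theorems~\ref{th:suff} and \ref{th:check}b) thus recover the known throughput-optimality of this rule, in the robust form.

\subsection{Weights without a Potential}\label{sec:signed}

Cone schedules use weights of both signs. In this subsection and the next we therefore allow $\mu:\R_+^M\to\R^M$. As in \cite{RBM}, we then consider only systems in which users can be switched off: each $\C(h)$ is closed under replacing entries by zero. All other definitions are unchanged.

\begin{theorem}\label{th:trans}
In this setting, $\mu$ is robustly throughput-optimal if it satisfies Conditions~1) and 2) and the following.
\begin{enumerate}
\item[(i)] $\mu=\nabla\Phi+G$ with $\Phi\in C^1$ and $G$ Lipschitz, and $c\|q\|\le\|\mu(q)^+\|_1\le\|\mu(q)\|_1\le L\|q\|$ for some $c,L>0$ and all large $\|q\|$.
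\item[(ii)] For a symmetric matrix $S$ and all $x,z\in\R_+^M$,
\[
(\mu(x)-\mu(z))^T(x-z)\ge(x-z)^TS(x-z).
\]
\item[(iii)] All proper principal submatrices of $S$ are positive semidefinite, and $Sp<0$ for some $p>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~E.
\end{proof}

Strongly monotone weights satisfy (ii) and (iii) with a small multiple of $I-\one\one^T/(M-1)$. But $S$ has a negative direction, so monotonicity is not required. The proof starts from the best achievable weighted drain rate. This is the analogue of the Lyapunov function for best response dynamics in stable games \cite{HS}. Without monotonicity it can increase, and we correct it by a linear term that depends on the channel.

\subsection{Linear Weights}\label{sec:lin}

Let $\mu(q)=Wq$. These weights are known to maximize throughput when $W$ is symmetric, positive definite and nonpositive off the diagonal \cite{RB,RBM}. Recall that $W$ is a \emph{nonsingular M-matrix} if $W=sI-N$, where $N$ is entrywise nonnegative and $s$ exceeds the spectral radius of $N$. Such a matrix has a positive diagonal, a nonnegative inverse, and eigenvalues with positive real parts \cite{BP}.

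\begin{theorem}\label{th:lin}
For a real $M\times M$ matrix $W$, and for systems in which users can be switched off, the following are equivalent.
\begin{enumerate}
\item[a)] The weights $Wq$ are throughput-optimal.
\item[b)] They are robustly throughput-optimal.
\item[c)] $W$ is a nonsingular M-matrix, and all proper principal submatrices of $W+W^T$ are positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~F.
\end{proof}

As an example, let $b\ge0$ and
\begin{equation}\label{eq:ex}
\mu_i=q_i-bq_{i+1}\quad(i<M),\qquad \mu_M=q_M .
\end{equation}
A block of $m$ consecutive indices in $S=(W+W^T)/2$ has least eigenvalue $1-b\cos\frac{\pi}{m+1}$. So \eqref{eq:ex} is throughput-optimal exactly when $b\cos(\pi/M)\le1$.

Above this threshold, the escaping trajectories of Appendix~F stay in $\{Wq>0\}$. Hence the nonnegative weights $(Wq)^+$ are unstable too, and the unstable chain can be chosen irreducible. These weights satisfy Condition~2) and have $\omega(R)=O(1/R)$. For $M\ge3$, Condition~3) therefore cannot be dropped from Theorem~\ref{th:suff}, even for exact maximization.

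Now let $M\ge3$ and $1/\cos\frac{\pi}{M+1}<b\le1/\cos\frac{\pi}{M}$. Then \eqref{eq:ex} is throughput-optimal, yet no positive rescaling $\lambda(q)Wq$ is monotone or a gradient.

For monotonicity, take $x=W^{-1}\one$ and let $z$ be a large multiple of the positive eigenvector of $S$, whose eigenvalue is negative. Then $(Wx)^T(x-z)<0$ and $(Wz)^T(z-x)<0$.

For gradients, put $K=W-S\ne0$. Choose $y>0$ and $u,w\perp y$ with $w^TKu<0$, as in Appendix~F, and scale so that $p=W^{-1}y$ has $y^Tp=1$. With $f=u\cos t+w\sin t$ and small $\theta$, the closed curve $q=(1-\frac12\theta^2f^TSf)p+\theta f$ satisfies
\[
(Wq)^T\dot q=\theta^2w^TKu+O(\theta^3)<0 .
\]
A function whose gradient is close enough in direction to $Wq$ would decrease all the way around the large dilates of this curve, which is impossible. In demand theory such loops are known as Ville cycles \cite{HR}.

\section{Conclusions}\label{sec:concl}

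Slow variation and small weights on bounded queues do not make a policy throughput-optimal. For nonnegative weights with variation $o(1/\log\|q\|)$, the missing requirement for robust throughput-optimality is exactly Condition~3). For two users with such weights, and for linear weights, ordinary and robust throughput-optimality coincide. We have not shown that they coincide in general. We have also not treated the multihop networks and correlated inputs that \cite{Leo} covers for gradient weights.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th:suff}}

Fix an admissible system. Put $D=\C-\rho$ and $g(y)=\max_{v\in D}y^Tv=\sigma(y)-\rho^Ty$. The function $g$ is convex and $C_0$-Lipschitz for the $l_1$ norm. Since $\C$ is down-closed,
\begin{equation}\label{eq:g}
g(y)\ge\epsilon_0\|y^+\|_1,\qquad \sigma(y)\ge\epsilon_0\|y^+\|_1 .
\end{equation}
A piecewise linear path in $\R_+^M$ with $v=-\dot x$ is called \emph{$\eta$-greedy} if, away from its corners,
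\[
\operatorname{dist}(v,D)\le\eta,\qquad \nm(x)^Tv\ge g(\nm(x))-\eta ,
\]
where the distance is in the maximum norm. Concatenations of $\eta$-greedy paths are $\eta$-greedy.

The next two lemmas hold both for nonnegative weights and in the setting of Section~\ref{sec:signed}. In both cases $\E\max_{r\in\C(h)}\nm^Tr=\sigma(\nm)$. Let $\bar v(n)$ be the conditional mean of $q(n)-q(n+1)$ given the history before slot $n$.

\begin{lemma}\label{lem:step}
Assume Condition~2). Under any $\delta$-scheduler, $\bar v(n)\in D$ and
\[
\nm(q(n))^T\bar v(n)\ge g(\nm(q(n)))-\delta-o(1),
\]
uniformly as $\|q(n)\|\to\infty$.
\end{lemma}

\begin{proof}
We have $q(n)-q(n+1)=d-a(n)$, where $d=\min\{r(n),q(n)+a(n)\}$. Since $0\le d\le r(n)$, the conditional mean of $d$ lies in $\C$. Also $d_i<r_i(n)$ only if $q_i(n)<C_0$. Hence $\nm^T(r(n)-d)\le C_0\sum_{i:q_i(n)<C_0}\nm_i^+=o(1)$.
\end{proof}

\begin{lemma}\label{lem:block}
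Assume Conditions~1) and 2). Suppose there are $\eta>0$ and $B_0,k\ge1$ such that every $\eta$-greedy path in $\{\|x\|>B_0\}$ has duration at most $\|x(0)\|^k$. Then for every integer $\alpha\ge1$ there is $B\ge4$ such that, under every $(\eta/4)$-scheduler,
\[
\E\tau_B^\alpha\le(4\|q(0)\|^k)^\alpha\qquad\text{and}\qquad\sup_n\E\|q(n)\|^\alpha<\infty .
\]
\end{lemma}

\begin{proof}
Divide time into blocks by
\[
n_0=0,\qquad R_j=\|q(n_j)\|,\qquad N_j=\lceil K\log R_j\rceil,\qquad n_{j+1}=n_j+N_j,
\]
and stop at the first index $J$ with $R_J\le B$. Here $K=128C_0^2(k\alpha+1)/\eta^2$, and $B>2B_0$ will be taken large. In particular we require $C_0N_j\le R_j/2$ for $j<J$. We may assume $R_0>B$.

Call block $j$ \emph{good} if $(q(n_j)-q(n_{j+1}))/N_j$ is within $\eta/4$ of the average of $\bar v(n)$ over the block. By Azuma's inequality, the conditional probability of a bad block is at most
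\begin{equation}\label{eq:bad}
2M\exp\bigl(-N_j\eta^2/(128C_0^2)\bigr)\le2MR_j^{-k\alpha-1}.
\end{equation}
All states in the block, and all points of the chord from $q(n_j)$ to $q(n_{j+1})$, are within $C_0N_j$ of $q(n_j)$. At these points $\nm$ differs from $\nm(q(n_j))$ by at most $\lceil C_0N_j\rceil\,\omega(R_j/2)$, which tends to zero by Condition~1). Now use Lemma~\ref{lem:step} and the convexity of $D$. For large $B$, the chord of a good block, traversed in time $N_j$, is $\eta$-greedy and lies in $\{\|x\|>B_0\}$.

Define a budget by $b_0=R_0^k$, with $b_{j+1}=b_j-N_j$ after a good block and $b_{j+1}=R_{j+1}^k$ after a bad one. Consecutive good chords form an $\eta$-greedy path, so $b_j\ge0$ for all $j\le J$. Put $Y_j=1+b_j+n_j/2\ge1$. A good block gives $Y_{j+1}\le Y_j-1/2$, and so
\[
Y_{j+1}^\alpha-Y_j^\alpha\le-\tfrac12Y_j^{\alpha-1}.
\]
A bad block gives $Y_{j+1}\le Y_j+H$ with $H=2(2R_j)^k$, and so
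\[
Y_{j+1}^\alpha-Y_j^\alpha\le\alpha(1+H)^\alpha Y_j^{\alpha-1}.
\]
The product of $(1+H)^\alpha$ and the bound \eqref{eq:bad} is $O(1/R_j)$. Hence $Y_{j\wedge J}^\alpha$ is a supermartingale for large $B$. Since $n_j\le2Y_j$ and $Y_0\le2R_0^k$, monotone convergence gives the bound on $\E\tau_B^\alpha$.

The same argument applies conditionally from any time on. Use it with exponent $\alpha+2$ and the corresponding $B$. If the last visit to $\{\|q\|\le B\}$ up to time $n$ occurs at time $n-l$, then $\|q(n)\|\le B+C_0l$. For $l\ge1$ this event has probability $O(l^{-\alpha-2})$, uniformly in $n$, by Markov's inequality applied from time $n-l+1$. If there is no visit, then $\|q(n)\|\le\|q(0)\|+C_0n$, and this has probability $O(n^{-\alpha-2})$. Summing over these cases bounds $\E\|q(n)\|^\alpha$ uniformly in $n$.
\end{proof}

Now let $\mu$ be nonnegative and $\eta\le\min\{1,\epsilon_0/2\}$. Along an $\eta$-greedy path far from the origin, \eqref{eq:g} gives $\nm(x(t))^Tv(t)\ge\epsilon_0/2$. Moreover,
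\[
\nm(x(t))^Tv(s)\le g(\nm(x(t)))+\eta\le\nm(x(t))^Tv(t)+2\eta .
\]
Slowed down by the factor $C_0+1$, the path is thus an $(\epsilon,2\eta)$-path with $\epsilon=\epsilon_0/(2C_0+2)$. For small $\eta$, Condition~3) supplies the hypothesis of Lemma~\ref{lem:block}. Taking $\alpha=1$ gives $\E\tau_B\le\|q(0)\|^{k+1}$, and the lemma also gives the moment bounds. \qed

\subsection{Proof of Theorem~\ref{th:check}}

We may assume $\epsilon\le1$.

\emph{a)} A path with $x(T)=\lambda x(0)$ and $\lambda\ge1$ can be followed by its dilates $\lambda^jx(t/\lambda^j)$, which have the same weights and velocities. This gives arbitrarily long $(\epsilon,\delta)$-paths from one point. One further dilation moves them all outside any given ball. So the stated condition is necessary.

Conversely, choose $\delta$ so that no $(\epsilon/2,2\delta)$-path has $x(T)=\lambda x(0)$ with $\lambda\ge1$. Fix a small $\theta<1/2$ and partition the unit sphere into $m_0$ cells of diameter at most $\theta^2$. Sample an $(\epsilon,\delta)$-path at the times $t_0=0$ and $t_{m+1}=t_m+\theta R_m$, where $R_m=\|x(t_m)\|$.

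Suppose two samples $m<l$ have directions in the same cell and $R_l\ge(1-\theta^2)R_m$. Then $z=(1-\theta^2)R_m\,x(t_l)/R_l$ is within $2\theta^2R_m$ of $x(t_m)$. Replace the piece on $[t_m,t_{m+1}]$ by the chord from $z$ to $x(t_{m+1})$, traversed in time $(1+2\theta)\theta R_m$. The new velocity has norm at most one and is within $4\theta$ of the average of the replaced velocities. By scale invariance, $\nm$ is within $\omega(1/\theta)$ of $\nm(x(t_m))$ on both the old and the new piece. For small $\theta$ we obtain an $(\epsilon/2,2\delta)$-path from $z$ to $x(t_l)=\lambda z$ with $\lambda\ge1$, a contradiction.

Thus, between successive visits to a cell, the norm shrinks at least by the factor $1-\theta^2$. The running maximum of $R_m$ can grow only at a first visit to a cell, and then at most by the factor $1+\theta$. Therefore
\[
T\le\theta\sum_mR_m\le\theta^{-1}m_0(1+\theta)^{m_0}R_0 ,
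\]
which gives Condition~3).

\emph{b)} Take $\eta=\epsilon/4$ and $B$ large. Along an $(\epsilon,\delta)$-path in $\{\|x\|>B\}$ the function $V$ decreases, so $\|x(t)\|\le\|x(0)\|^{k^2}$. Suppose $\|x(m)-x(n)\|\le\epsilon/8$ for integers $m>n$, and put $w=x(m)-x(n+1)$. Then $\|w\|\le2$ and $\nm(x(n))^Tw\ge7\epsilon/8-\omega(B)$. The segment from $x(n+1)$ to $x(m)$ stays within distance one of $x(n)$. On it,
\[
\nabla V^Tw/\|\nabla V\|_1\ge7\epsilon/8-2\eta-3\omega(B)>0 .
\]
This gives $V(x(m))>V(x(n+1))$, which is impossible. So the points $x(0),x(1),\dots$ are $\epsilon/8$-separated, and counting volume gives $T=O(\|x(0)\|^{Mk^2})$.

\emph{c)} We verify the hypothesis of b) for $\eta<1$. Extend $\nm$ to $\R^2$ by $\nm(x^+)$, and replace the value $0$ by $\one/2$. Convolve with a smooth probability density supported in the unit ball, and call the result $\tilde\mu$. Put $\nu=(1-\eta/2)\tilde\mu+(\eta/4)\one$. Then $\nu_1+\nu_2=1$, and $\|\nu-\nm\|_1\le\eta$ far out in $\R^2_+$.

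Use the coordinates $s=q_1+q_2$ and $u=q_1-q_2$. The function $b=\nu_2-\nu_1$ is smooth, has bounded derivatives, and satisfies $|b|\le1-\eta/2$. Let $V(u,s)$ be the value at $0$ of the solution of $ds/du=b$ through $(u,s)$. Then $V$ is $C^1$, with $V_s>0$ and $V_u=-bV_s$. In the original coordinates this reads $\nabla V=2V_s\nu$. Finally, $|V-s|\le(1-\eta/2)|u|$ gives $\eta s/2\le V\le2s$ on $\R_+^2$. \qed

\subsection{Proof of Theorem~\ref{th:nec}}

Suppose Condition~2) fails. Since $\omega(R)\to0$, there are $i$, $\theta>0$ and arbitrarily large states with $q_i=0$ and $\nm_i(q)\ge\theta$. Take constant arrivals $\one$ and the constant rate set $\{2\cdot\one,\ \one+2\theta^{-1}e_i\}$. This system is admissible. In each of the above states the second rate is the unique maximizer, and the state never changes. So $\mu$ is not throughput-optimal.

Suppose Condition~3) fails for some $\epsilon$, which is then at most one. For every $j$ there is an $(\epsilon,1/j)$-path $x^j$ in $\{\|x\|>j\}$ with duration $T_j>\|x^j(0)\|^j$. Let $K_j\subset[-1,1]^M$ be the convex hull of its vectors $v(t)$ and the cube $[-\epsilon,\epsilon]^M$. Along the path,
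\begin{equation}\label{eq:K}
\nm(x^j(t))^Tv(t)\ge\max_{u\in K_j}\nm(x^j(t))^Tu-1/j .
\end{equation}
By Blaschke's selection theorem, a subsequence of $K_j$ converges to a compact convex set $K$, with Hausdorff distances $d_j\to0$. Since $K$ contains the cube, $\lambda_jK_j\subset K$ for $\lambda_j=(1+d_j/\epsilon)^{-1}$.

Take constant arrivals $\one$ and the constant rate set $\one+K$. This single system is admissible. The states $q(n)=x^j(\lambda_jn)$, $n\le T_j$, are produced by the feasible rates
\[
r(n)=\one+q(n)-q(n+1)\in\one+\lambda_jK_j .
\]
By \eqref{eq:K}, these rates miss the maximum by at most $1/j+2\omega(j)+d_j+1-\lambda_j$, which tends to zero. Given any $\delta>0$, $B$ and $k$, a large $j$ therefore yields a $\delta$-scheduler with $\tau_B>T_j>\|q(0)\|^k$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}

\emph{a) The system.} Choose an integer $N\ge3$ with $1/M+1/N\le\lambda$. The rate set is constant. It consists of the \emph{solo} rates $(N+1)e_i$ and the \emph{joint} rate $N\one$. The solo rate of user $i$ is the unique maximizer if $\nm_i>N/(N+1)$. The joint rate is the unique maximizer if all weights are below this value.

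Arrivals are split equally among the users. Their total is $MN+1$ with probability $1/N$, and $N+1$ otherwise. Thus $\rho=(1/M+1/N)N\one$, so the system is admissible and $\rho\in\lambda\C$. Put $\Lambda=(M-1)N$ and $s=\sum_iq_i$. As long as no queue is truncated at zero, $s$ changes by $0$ or $\Lambda$ in a solo slot, and by $1-\Lambda$ or $1$ in a joint slot.

\emph{The weights.} Let $\ell_j=\Lambda+\lfloor c\log j\rfloor$, where $c=1/(8(N+1)\log N)$. Divide the positive integers into consecutive \emph{stages} $(j,i)$, with $j\ge1$ and $1\le i\le M$, in lexicographic order. Stage $(j,i)$ has length $L_j=(N+1)\ell_j$. The $M$ stages with index $j$ form \emph{round} $j$.

Let $\psi$ be the $M$-periodic piecewise linear interpolation of $\psi(i)=e_i$. Define a continuous function $\theta(s)$, constant for $s\le1/2$, as follows. If stage $(j,i)$ begins at $s_0$, then on $[s_0-\frac12,\,s_0-\frac12+L_j]$ the function $\theta$ increases linearly by one, starting from $(j-1)M+i-\frac1{N+1}$. With the weights $\psi(\theta(s))$, the first $2\ell_j$ integers of the stage are solo for user $i$ and the remaining ones are joint. There are no ties. Set $\mu(0)=0$ and
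\[
\mu(q)=\chi\,\psi(\theta(s))+(1-\chi)\,q/s,\qquad \chi=\min\{1,\ 2M\min_iq_i/s\}.
\]
Then $\|\mu\|_1=1$ for $q\neq0$, and Condition~2) holds. In round $j$ we have $s=O(j\log j)$, so the local Lipschitz constant of $\mu$ is $O(1/s+1/\ell_j)=O(1/\log\|q\|)$. Replacing $\mu(q)$ by $\mu(q/A)$ and multiplying rates and arrivals by $A$ only rescales the process. For large $A$ this achieves $\limsup\omega(R)\log R\le\kappa$. It remains to prove escape for $A=1$.

\emph{Escape.} Start with equal queues, with $s$ at the beginning of round $j_0$. Consider first the free process, which always uses the weights $\psi(\theta(s))$ and is never truncated. Since $\ell_j\ge\Lambda$, the total $s$ can leave a stage only by a unit step to the first integer of the next stage. Let $\xi_{j,i}$ count the solo slots in stage $(j,i)$. By the strong Markov property these counts are independent, and their law depends only on $j$. Any $L_j$ consecutive large arrivals complete the stage. So every stage ends almost surely, and
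\[
\E\xi_{j,i}^2\le2L_j^2N^{2L_j}=O(\sqrt j).
\]

The imbalance $q-(s/M)\one$ changes only in solo slots. Its increment over round $j$ is
\[
Z_j=-(N+1)\sum_i\xi_{j,i}(e_i-\one/M).
\]
These increments are independent and have mean zero. The H\'ajek--R\'enyi inequality states that independent centered real variables $X_l$ satisfy
\[
\Pr\Bigl\{\sup_{j\ge j_0}j^{-1}\Bigl|\sum_{l=j_0}^jX_l\Bigr|\ge t\Bigr\}\le t^{-2}\sum_{l\ge j_0}l^{-2}\,\E X_l^2 .
\]
Apply it to each coordinate of $Z_l$, and apply Chebyshev's inequality to the counts. Outside an event of probability $O(\sum_{j\ge j_0}j^{-3/2})$, we have for all $j\ge j_0$
\[
\Bigl\|\sum_{l=j_0}^jZ_l\Bigr\|\le\frac j{4M},\qquad (N+1)\sum_i\xi_{j,i}\le\frac j{4M}.
\]
Since $s\ge j$ in round $j$, it follows that $q_i\ge s/(2M)$ at all times. Then $\chi=1$ and no truncation occurs, so the true process equals the free one. Its total backlog stays at least $j_0$ and tends to infinity. Taking $j_0$ large proves a).

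\emph{b)} Put $c_i=\sigma(e_i)>0$, $\bar d=\bar v(n)+\rho\ge0$ and $\beta=\max_i\nm_ic_i\ge\min_ic_i/M$. By Lemma~\ref{lem:step},
\[
\beta\sum_i\bar d_i/c_i\ \ge\ \nm^T\bar d\ \ge\ \sigma(\nm)-o(1)\ \ge\ \beta-o(1).
\]
Also $\sum_i\rho_i/c_i\le\lambda M<1$. Hence the function $\sum_iq_i/c_i$ has drift at most $-(1-\lambda M)/2$ outside a large ball. Optional stopping gives $\E\tau_B<\infty$. \qed

\subsection{Proof of Theorem~\ref{th:trans}}

\begin{lemma}\label{lem:limit}
Let $\mu$ satisfy Conditions~1) and 2), and (i) and (ii) of Theorem~\ref{th:trans}. Suppose $\mu$ is not robustly throughput-optimal. Then for some admissible system there are a Lipschitz path $x:[0,\infty)\to\R_+^M$, a locally bounded measurable function $y$ and a constant $c_1>0$ with the following properties. With $v=-\dot x$ and $\gamma=g(y)$, almost everywhere
\[
v\in D,\qquad y^Tv=\gamma\ge c_1,\qquad y^+\ne0 .
\]
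Moreover $\dot\gamma\le-v^TSv$ in the sense of distributions. If $\mu(q)=Wq$, then $y=Wx$.
\end{lemma}

\begin{proof}
Take a system for which robust throughput-optimality fails. Suppose there were $\eta>0$, $B_0$ and $T$ such that no $\eta$-greedy path starting at norm $R>B_0$ stays in $\{\|x\|>R/2\}$ for time $TR$. By repeated halving, $\eta$-greedy paths in $\{\|x\|>B_0\}$ would last at most $2T\|x(0)\|$, and Lemma~\ref{lem:block} would apply. So for every $j$ there is a $(1/j)$-greedy path that starts at norm $R_j>j$ and stays above $R_j/2$ for time $jR_j$.

Scale its time and space by $1/R_j$ to get a path $x^j$ on $[0,j]$, with $v^j=-\dot x^j$. Put
\[
y^j=\frac{\mu(R_jx^j)}{R_j},\qquad \gamma^j=g(y^j),\qquad
\Phi^j=\frac{\Phi(R_j\,\cdot)-\Phi(0)}{R_j^2},\qquad G^j=\frac{G(R_j\,\cdot)}{R_j}.
\]
By (i) we can pass to a subsequence on which $x^j,\Phi^j,G^j$ converge locally uniformly to $x,\hat\Phi,\hat G$. We can also assume that $v^j,y^j,\gamma^j$ converge weak-$*$ on bounded intervals to $v=-\dot x$, $y$ and a function $\gamma$. The map $\hat G$ is Lipschitz, and $y=Wx$ in the linear case. Convexity, \eqref{eq:g} and (i) give, almost everywhere,
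\begin{equation}\label{eq:lim}
v\in D,\qquad g(y)\le\gamma,\qquad \gamma\ge c_1,\qquad \gamma+\rho^Ty\ge c_1,
\end{equation}
with $c_1=\epsilon_0c/2$. Greediness gives $|(y^j)^Tv^j-\gamma^j|\le\|y^j\|_1/j$. Integrating and passing to the limit, we get
\begin{equation}\label{eq:energy}
\int_s^{s+\Delta}\gamma\,dt=\hat\Phi(x(s))-\hat\Phi(x(s+\Delta))+\int_s^{s+\Delta}\hat G(x)^Tv\,dt .
\end{equation}

By (ii), $\int_0^1\mu(q-\theta w)^Tw\,d\theta\le\mu(q)^Tw-\frac12w^TSw$ whenever $q$ and $q-w$ lie in the orthant. The scaled form of this inequality is linear in $y^j$, and its other terms converge locally uniformly. So it passes to the limit, first for a countable dense set of endpoints $z$ and then, by continuity, for all of them. For almost every $s$ and all $z\ge0$, with $w=x(s)-z$,
\[
\hat\Phi(x(s))-\hat\Phi(z)+\int_0^1\hat G(x(s)-\theta w)^Tw\,d\theta\le y(s)^Tw-\tfrac12w^TSw .
\]
Take $z=x(s+\Delta)$. Then $w=\Delta\tilde v$, where $\tilde v\in D$ is the mean of $v$ on $[s,s+\Delta]$. Together with \eqref{eq:energy} this gives
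\begin{equation}\label{eq:second}
\int_s^{s+\Delta}\gamma\,dt\le\Delta\,y(s)^T\tilde v-\tfrac12\Delta^2\tilde v^TS\tilde v+E,
\end{equation}
where
\[
E=\int_s^{s+\Delta}\Bigl\{\bigl[\hat G(x(t))-\hat G(x(s))\bigr]^T(v(t)-\tilde v)+\bigl[\hat G(x(t))-\hat G(x(s)-(t-s)\tilde v)\bigr]^T\tilde v\Bigr\}dt .
\]
Since $\hat G$ is Lipschitz, $|E|=O\bigl(\Delta\int_s^{s+\Delta}\|v-\tilde v\|\,dt\bigr)$. Thus $E/\Delta^2$ is bounded, and it tends to zero with $\Delta$ at every Lebesgue point of $v$.

Divide \eqref{eq:second} by $\Delta$ and let $\Delta\to0$. With \eqref{eq:lim} we get $\gamma\le y^Tv\le g(y)\le\gamma$ almost everywhere, so equality holds throughout. Then $\sigma(y)=\gamma+\rho^Ty>0$, and hence $y^+\ne0$. Also $y(s)^T\tilde v\le\gamma(s)$, so \eqref{eq:second} becomes
\[
\Delta^{-2}\int_s^{s+\Delta}(\gamma(t)-\gamma(s))\,dt\le-\tfrac12\tilde v^TS\tilde v+E/\Delta^2 .
\]
As $\Delta\to0$, the left side tends to $\dot\gamma/2$ in the sense of distributions. The right side is bounded and tends almost everywhere to $-\frac12v^TSv$.
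\end{proof}

Now assume (iii) as well. We first note that $u^TSu\ge0$ unless $u>0$ or $u<0$. Indeed, for any other $u$,
\[
t_-=\min_i(-u_i/p_i)\le0\le t_+=\max_i(-u_i/p_i).
\]
Both vectors $u+t_\pm p$ have a zero entry, so the quadratic form is nonnegative on them. It is concave along the line $u+tp$, because $p^TSp<0$. Hence it is nonnegative at $t=0$.

Suppose the path of Lemma~\ref{lem:limit} exists. Let $v_0=t_0p$, where $t_0>0$ is maximal with $t_0p\in D$. We use twice that $\C$ is down-closed. First, $v>v_0$ would contradict the maximality of $t_0$. Second, $v<v_0$ would allow us to raise an entry of $v$ with $y_i>0$ while staying in $D$, contradicting $y^Tv=g(y)$. So $(v-v_0)^TS(v-v_0)\ge0$ almost everywhere.

The function $\Psi=\gamma-2v_0^TSx$ is nonnegative, since $Sv_0<0$. On the other hand,
\[
\dot\Psi\le-v^TSv+2v_0^TSv=-(v-v_0)^TS(v-v_0)+v_0^TSv_0\le v_0^TSv_0<0
\]
on all of $(0,\infty)$. This is a contradiction. \qed

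\subsection{Proof of Theorem~\ref{th:lin}}

Write $S=(W+W^T)/2$ and $K=W-S$. Clearly b) implies a).

\emph{c) implies b).} Since $W^{-1}\ge0$, no nonzero $q\ge0$ has $Wq\le0$. By compactness, $\|(Wq)^+\|_1\ge c\|q\|$ for some $c>0$. It follows that $\omega(R)=O(1/R)$, and $(Wq)_i\le W_{ii}q_i$ gives Condition~2). Hypotheses (i) and (ii) hold with $\Phi=0$.

By the Perron--Frobenius theorem, the least eigenvalue of $S$ has an eigenvector $p\ge0$. If this eigenvalue is negative, then c) forces $p>0$, and Theorem~\ref{th:trans} applies.

Otherwise $S$ is positive semidefinite. Split it into irreducible diagonal blocks. The matrix $W$ splits into the same blocks, because its off-diagonal entries are nonpositive. Each block of $S$ has a kernel of dimension at most one, again by Perron--Frobenius. Hence $PWP=0$, where $P$ is the orthogonal projection onto $\ker S$. Put $P'=I-P$.

Suppose the path of Lemma~\ref{lem:limit} exists. Then $\gamma=g(Wx)\ge\epsilon_0c\|x\|$ is nonincreasing. So $x$ is bounded and $\int_0^\infty|P'v|^2dt<\infty$. Using $PWP=0$,
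\[
\gamma=v^TWx=-\frac{d}{dt}\bigl[(Px)^TWP'x\bigr]+(P'v)^TWx-(Px)^TWP'v .
\]
The Cauchy--Schwarz inequality gives $\int_0^T\gamma\,dt=O(1+\sqrt T)$, contradicting $\gamma\ge c_1$.

\medskip
The remaining implication uses the next lemma. Its linear algebra is that of H-stability \cite{Car}: when a matrix has an indefinite symmetric part, positive definite multipliers can destabilize it. Here the multiplier is supplied by the curvature of the rate set.

\begin{lemma}\label{lem:spiral}
Let $p>0$, $y=Wp>0$ and $y^Tp=1$. Let $U$ be an $M\times2$ matrix with $y^TU=0$. Suppose $A=U^TWU$ has positive determinant and indefinite symmetric part. Then the weights $Wq$ are not throughput-optimal.
\end{lemma}

\begin{proof}
Choose symmetric positive definite $2\times2$ matrices $H_1,H_2$ with $\operatorname{tr}H_1A<0<\operatorname{tr}H_2A$. Scale $H_2$ so that $H_2-H_1$ is positive definite. Both $H_1A$ and $-H_2A$ have negative trace and positive determinant. By Lyapunov's theorem there are positive definite $P_1,P_2$ with
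\[
\zeta^TP_1H_1A\zeta=-|\zeta|^2,\qquad \zeta^TP_2H_2A\zeta=|\zeta|^2 .
\]
Put $Q(\zeta)=\frac12(A\zeta)^T(H_2-H_1)A\zeta$. Choose $\beta_1,\beta_2>0$ so that $Q<1/2$ where $\zeta^TP_1\zeta\le2\beta_1$, and $Q>2$ where $\zeta^TP_2\zeta\ge\beta_2/2$. The set
\[
\mathcal A=\{\zeta:\ \zeta^TP_1\zeta\ge\beta_1,\ \zeta^TP_2\zeta\le\beta_2\}
\]
is compact and contains $\{Q=1\}$. Let $\kappa=\frac16\min_{\mathcal A}(A\zeta)^TH_1A\zeta>0$.

For a small $\theta>0$, the rate set is constant and consists of the vectors
\begin{equation}\label{eq:rates}
r=\one+UH_lw-\phi_l(w)\,p,\qquad \phi_l(w)=\tfrac12w^TH_lw+(l-1-\kappa)\theta^2,
\end{equation}
with $l\in\{1,2\}$ and $|w|\le\sqrt\theta$, together with their switched-off versions. The vectors \eqref{eq:rates} lie in $[\frac12,\frac32]^M$. Take any bounded i.i.d.\ arrivals with mean $\one$. The choice $l=1$, $w=0$ shows that the system is admissible.

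Suppose $Wq>0$ and $m=U^TWq/(p^TWq)$ satisfies $|m|\le\sqrt\theta$. Then a $0$-scheduler switches nobody off and maximizes $m^TH_lw-\phi_l(w)$, so it takes $w=m$. It takes $l=1$ if $\frac12m^T(H_2-H_1)m<\theta^2$, and $l=2$ if the reverse strict inequality holds.

Start at $q(0)=z_0(p+\theta U\zeta_0)+X(0)$, where $\zeta_0\in\mathcal A$ and $\|X(0)\|\le1$. Put $X(n)=X(0)+\sum_{j<n}(a(j)-\one)$. By the strong law of large numbers, the event
\[
\|X(n)\|\le\theta^2(z_0+\kappa\theta^2n)\quad\text{for all }n
\]
has probability tending to one as $z_0\to\infty$. On this event, for small $\theta$ and large $z_0$, we show by induction that
\begin{equation}\label{eq:ind}
q(n)=z_n(p+\theta U\zeta_n)+X(n),\qquad \zeta_n\in\mathcal A,\qquad z_n\ge z_0+\kappa\theta^2n .
\end{equation}
The constants below do not depend on $\theta$, $z_0$ or $n$.

Given \eqref{eq:ind}, we have $q(n)/z_n=p+\theta U\zeta_n+O(\theta^2)$. So $Wq(n)>0$, no queue is truncated, and $m=\theta A\zeta_n+O(\theta^2)$. Consequently $\phi_l(m)\ge\kappa\theta^2$ and $\phi_l(m)=O(\theta^2)$. The representation in \eqref{eq:ind} continues with
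\[
z_{n+1}=z_n+\phi_l(m),\qquad
\zeta_{n+1}=\zeta_n-\frac{H_lm/\theta+\phi_l(m)\zeta_n}{z_{n+1}}=\zeta_n-\frac{H_lA\zeta_n+O(\theta)}{z_{n+1}} .
\]
If $\zeta_n^TP_1\zeta_n\le2\beta_1$, then $l=1$, and this quadratic form changes by
\[
\bigl(2|\zeta_n|^2+O(\theta+1/z_0)\bigr)/z_{n+1}>0 .
\]
If $\zeta_n^TP_1\zeta_n>2\beta_1$, a step of size $O(1/z_0)$ cannot take the form below $\beta_1$. Likewise, $\zeta_n^TP_2\zeta_n$ decreases whenever it is at least $\beta_2/2$, since then $l=2$. Otherwise it cannot exceed $\beta_2$ after one step. Thus $\zeta_{n+1}\in\mathcal A$, which completes the induction.

By \eqref{eq:ind} the queues grow linearly, and for any given $B$ we have $\tau_B=\infty$ once $z_0$ is large.
\end{proof}

For the weights $(Wq)^+$ the same proof works with only the rates \eqref{eq:rates}. Let the arrival law have an atom at $0$ and a component with positive density on $[0,2]^M$. Then the empty state can be reached from every state, and the above set of initial states can be reached from the empty state. This gives the irreducible example mentioned in Section~\ref{sec:lin}.

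\emph{a) implies c).} Consider first systems without arrivals. If $W_{ij}>0$ for some $i\ne j$, let the rate set be generated by $\one$ and a large multiple of $e_i$. Then all states $te_j$ are absorbing. So $W=sI-N$ with $N\ge0$. If $s$ does not exceed the spectral radius of $N$, a Perron vector $x\ge0$ satisfies $Wx\le0$. The zero rate is then a maximizer in all states $tx$, which are absorbing for a suitable $0$-scheduler. Hence $W$ is a nonsingular M-matrix.

Suppose $u^TWu<0$ for some $u$ with a zero entry. Then $M\ge3$, because the diagonal is positive. Also $K\ne0$, because a symmetric nonsingular M-matrix is positive definite. After a small perturbation, $u$ has entries of both signs. Therefore the set $\mathcal Y$ of those $y>0$ for which the quadratic form of $W$ takes a negative value on $y^\perp$ is nonempty and open.

If the skew form $K$ vanishes on $y^\perp$, then $K$ maps $y^\perp$ into $\R y$. In that case $K$ has rank two and $y$ lies in its range. Since $M\ge3$, we can choose $y\in\mathcal Y$ for which $K$ does not vanish on $y^\perp$. Put $p=W^{-1}y>0$ and scale so that $y^Tp=1$.

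Let $A_0$ be the matrix of the form $u^TWw$ in a basis of $y^\perp$. It is not symmetric. Its symmetric part is indefinite, since the quadratic form is positive at $y_2e_1-y_1e_2$. Adjoining $p$ to the basis gives a block triangular matrix, because $u^TWp=0$ for $u\perp y$ and $p^TWp=1$. Since $\det W>0$, it follows that $\det A_0>0$. For $M=3$, Lemma~\ref{lem:spiral} now applies.

Let $M\ge4$, and consider the smooth hypersurface
\[
\mathcal N=\{u\in\R^{M-1}:\ u^TA_0u=0,\ (A_0+A_0^T)u\ne0\}.
\]
A plane on which the quadratic form takes both signs is spanned by two vectors of $\mathcal N$. So the span of $\mathcal N$ contains the open set $\{u^TA_0u>0\}$, and hence is the whole space.

We claim that $A_0u$ and $A_0^Tu$ are linearly independent for some $u\in\mathcal N$. Otherwise $\mathcal N$ is covered by the real eigenspaces of $A_0^{-1}A_0^T$. This matrix is not scalar, since $A_0\ne\pm A_0^T$. Its eigenspaces are therefore proper and form a direct sum. As $M-1\ge3$, at most one of them is a hyperplane. The others meet $\mathcal N$ in a nowhere dense subset of $\mathcal N$. So $\mathcal N$ lies in a hyperplane, a contradiction.

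For such a $u$, choose $w$ with $u^TA_0w=2$ and $w^TA_0u=-1$. In the basis $u,w$ of their span, the form has matrix $\bigl(\begin{smallmatrix}0&2\\-1&*\end{smallmatrix}\bigr)$. This matrix has positive determinant and indefinite symmetric part. Lemma~\ref{lem:spiral} applies again and contradicts a). \qed

\end{document}
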